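# The Sharp Complexity Constant of Projection Methods for Monotone Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the leading term of the worst-case complexity of monotone linear variational inequalities, for deterministic methods that use projections and products with the matrix or its transpose. Let $L$ bound the norm of the matrix and let $R$ be the initial distance to the solution set. For a prescribed number $N$ of products, we give a method with at most $N$ projections whose output has residual at most $(2+o(1))LR/N$. In sufficiently high dimension no deterministic method has a smaller constant, even with an arbitrary finite budget of projections and a feasible set defined by two linear inequalities. The same output attains the sharp constant for the gap function on bounded sets. A variant attains both constants asymptotically without knowing $L$.

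**Keywords** Linear variational inequality · Projection methods · Iteration complexity · Acceleration · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C25 · 90C60

## 1 Introduction

Monotone linear variational inequalities (LVI) include convex quadratic programs, bilinear games and monotone linear complementarity problems. When the feasible set is simple, they can be solved by projections and matrix–vector products alone; see [1]. The methods of He [2,3] and of Solodov and Tseng [4] are of this type, and they exploit linearity by also multiplying by the transposed matrix. Chen, Fu, He and Yuan [5] proved that after $t$ iterations of these methods, the gap at an averaged point and the smallest squared residual are both $O(1/t)$.

Faster methods have appeared since then. To compare them, let $N$ count matrix–vector products, let $L$ bound the norm of the matrix, and let $R$ be the initial distance to the solution set. Yoon and Ryu [6] reached the optimal order $LR/N$ for the residual of monotone equations. The fast extragradient method of Lee and Kim [7] and its dual version [8] give the bound $4LR/N$. Cai, Oikonomou and Zheng [9] extended the former to constrained problems, with an additional initial term. To our knowledge, the constant $2$ has been available only under special structure, such as bilinear saddle-point problems on product sets, where Kim's accelerated proximal point method [10] applies to the primal–dual hybrid gradient iteration.

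On the other side, Nemirovsky [11] showed that the optimal rate for linear equations is $(1+o(1))LR/N$ when the transpose may be used. Ouyang and Xu [12] gave lower bounds of the correct order for constrained saddle-point problems. Shugart and Altschuler [13] proved that Krylov methods without the transpose cannot beat $(3\sqrt3/2+o(1))LR/N$, even without constraints. For general LVI with access to the transpose, these results leave the constant between $1$ and $4$.

Our purpose is to show that this constant is $2$. We construct a method whose iteration costs the same as that of the two-projection method in [5]. With its budget fixed in advance, it returns a feasible point with residual at most $2LR/(N-O(\ln N))$. This improves the squared residual in [5] from $O(1/t)$ to $O(1/t^2)$, and it asymptotically halves the bound of [7–9]. We then prove the lower bound $2LR/(N+7)$ for all deterministic methods in high dimension. Thus two linear inequalities make the problem asymptotically twice as expensive as a linear equation.

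The same output has gap at most $(1+o(1))LR^2/(2N)$ when the feasible set lies within distance $R$ of the initial point. This is half of the usual extragradient bound (cf. [14]), and it is sharp in the same sense. Since the methods in [5] do not need $L$, we also give a variant that does not need it.

The construction draws on three known ideas. The extrapolation steps are those of an over-relaxed primal–dual method [15], applied to the saddle function that defines the gap. The symmetric part of the matrix is handled by the averaging of accelerated gradient methods [16,17]. The moving anchor, and the comparison of every iterate with the final output, come from Yoon, Kim, Suh and Ryu [8]. Our contributions are a combination of these ideas that loses only $O(\ln N)$ products, and the constrained instance in the lower bound.

The paper proceeds as follows. Section 2 states the model and the method, and Sect. 3 collects preliminary estimates. Section 4 proves two lemmas, one for each projection of an iteration. The upper and lower bounds are in Sect. 5, and Sect. 6 concludes.

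## 2 Model and Projection Methods

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be positive semi-definite but not necessarily symmetric. With $F(u)=Mu+q$, the problem is to find $u^*\in\Omega$ such that

$$\mathrm{LVI}(\Omega,M,q)\qquad \langle u-u^*,F(u^*)\rangle\ge0,\quad\forall u\in\Omega. \tag{1}$$

Its solution set is denoted by $\Omega^*$. We use the Euclidean and spectral norms, and write

$$e(u)=u-P_\Omega[u-F(u)],\qquad D=M+M^T,\qquad \|u\|_D^2=\langle u,Du\rangle .$$

In the Euclidean metric, Algorithm-II of [5] reads

$$u^{k+1}=P_\Omega\Big\{u^k-\frac{\gamma\|e(u^k)\|^2}{\|(I+M^T)e(u^k)\|^2}\big[F(u^k)+M^Te(u^k)\big]\Big\},\qquad\gamma\in\,]0,2[.$$

An iteration requires two projections, one product with $M$ and one with $M^T$. For this method and its one-projection counterpart Algorithm-I, Theorems 5.3 and 5.1 of [5] give

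$$\min_{0\le k\le t}\|e(u^k)\|^2\le\frac{\|I+M\|^2\|u^0-u^*\|^2}{\gamma(2-\gamma)(t+1)},\qquad \langle\tilde u_t-u,F(u)\rangle\le\frac{\|I+M\|^2\|u-u^0\|^2}{2\gamma(t+1)} \tag{2}$$

for all $u^*\in\Omega^*$ and $u\in\Omega$. Here $\tilde u_t$ is a weighted average of the points $u^k-e(u^k)$.

Our method uses scalars that depend only on the prescribed number $t\ge0$ of iterations. Put $\varphi(0)=\varphi(t+2)=0$ and

$$\varphi(x)=\Big(1+\frac8x+\frac8{t+2-x}\Big)^{-1},\qquad 0<x<t+2 .$$

Let $\tau_{t+1}=1/2$ and $\beta_{t+1}=2$. For $0\le k\le t$, define

$$s_k=\varphi(k+1),\quad \tau_k=\tau_{k+1}+2s_k,\quad \beta_k=\frac1{\tau_k},\quad \rho_k=\frac1{\tau_k-s_k},\quad \alpha_k=s_k\rho_k,$$

$$h_k=\frac{\beta_k+\rho_k}2,\qquad \tilde h_k=\frac{\rho_k+\beta_{k+1}}2,\qquad \theta_k=\frac{\rho_k-\beta_0}2,$$

$$d_k=h_k^2-\frac{\alpha_k^2+\beta_k^2}2,\qquad \tilde d_k=\tilde h_k^2-\frac{\alpha_k^2+\beta_{k+1}^2}2. \tag{3}$$

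For $k<t$, let $\lambda_k=\tilde h_k-h_k$ and $\mu_k=h_{k+1}-\tilde h_k$. Finally, set $T_t=1/h_0$. The weights used below are all positive, as shown in Sect. 3.1.

**Algorithm-III.** Choose $L>0$ and $u^0\in\mathbb R^n$, and set $x^0=y^0=w^0=b^0=u^0$. For $k=0,\dots,t-1$, perform the following two steps.

*Prediction.* Compute

$$\tilde u^k=\operatorname*{argmin}_{u\in\Omega}\Big\{\frac2L\langle F(y^k),u\rangle+\frac{\beta_k}{\alpha_k}\|u-x^k\|^2+\alpha_k\lambda_k\|u-u^k\|^2+h_k\|u-b^k\|^2\Big\}, \tag{4}$$

$$x^{k+1}=\tilde u^k+\frac{\beta_k}{\beta_{k+1}}(\tilde u^k-x^k),\qquad \tilde b^k=\frac{h_kb^k+\lambda_k\tilde u^k}{\tilde h_k}. \tag{5}$$

*Correction.* With $v^k=(\theta_kw^k+\mu_ku^k)/\theta_{k+1}$, compute

$$\begin{aligned}u^{k+1}=\operatorname*{argmin}_{u\in\Omega}\Big\{&\frac2L\big\langle F(v^k)+M^T(v^k-x^{k+1}),u\big\rangle\\&+\frac{\alpha_k}{\beta_{k+1}}\|u-y^k\|^2+\frac{\tilde d_k}{\mu_k}\|u-u^k\|^2+\tilde h_k\|u-\tilde b^k\|^2\Big\},\end{aligned} \tag{6}$$

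$$y^{k+1}=u^{k+1}+\frac{\alpha_k}{\alpha_{k+1}}(u^{k+1}-y^k),\quad w^{k+1}=\frac{\theta_kw^k+\mu_ku^{k+1}}{\theta_{k+1}},\quad b^{k+1}=\frac{\tilde h_k\tilde b^k+\mu_ku^{k+1}}{h_{k+1}}. \tag{7}$$

*Output.* After the last iteration, return

$$\bar u=P_\Omega\Big[b^t-\frac{F(u^t)}{Lh_t}\Big]. \tag{8}$$

Completing the square shows that each of (4) and (6) is one Euclidean projection. The direction in (6) has the same form as that of Algorithm-II. The vectors $y^k$, $w^k$ and $v^k$ are linear combinations of $u^0,\dots,u^k$, so their images under $M$ can be updated from $Mu^k$. Hence an iteration uses one product with $M$ and one with $M^T$. The whole run uses $2t+1$ products and $2t+1$ projections, and it stores a fixed number of vectors.

## 3 Preliminaries

We denote by $\mathcal N_\Omega(p)$ the normal cone of $\Omega$ at $p$, which is empty if $p\notin\Omega$. We call $(p,g)$ a *residual pair* if $g\in F(p)+\mathcal N_\Omega(p)$. Since $F$ and $\mathcal N_\Omega$ are monotone, any two residual pairs satisfy

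$$\langle g-g',p-p'\rangle\ge0. \tag{9}$$

### 3.1 Some Identities and Inequalities

The definitions give $\rho_k-\beta_k=\alpha_k\beta_k$ and $\beta_{k+1}-\rho_k=\alpha_k\beta_{k+1}$. Consequently,

$$2\lambda_k=\beta_{k+1}-\beta_k=\alpha_k(\beta_k+\beta_{k+1}),\qquad 2\mu_k=\rho_{k+1}-\rho_k=\beta_{k+1}(\alpha_k+\alpha_{k+1}), \tag{10}$$

and also $\theta_0=\alpha_0\beta_0/2$ and $\theta_{k+1}=\theta_k+\mu_k$. Applying $(a+b)^2/4=(a^2+b^2)/2-(a-b)^2/4$ in (3), we get

$$d_k=\frac{\rho_k^2}2\Big(1-s_k^2-\frac{s_k^2}{2\tau_k^2}\Big),\qquad \tilde d_k=\frac{\rho_k^2}2\Big(1-s_k^2-\frac{s_k^2}{2\tau_{k+1}^2}\Big),\qquad d_k-\tilde d_k=\alpha_k\lambda_k^2. \tag{11}$$

The choice of $\varphi$ enters the analysis only through the next lemma.

**Lemma 3.1** *We have $\tilde d_k\ge2\mu_k^2/\theta_{k+1}$ for $0\le k<t$. Moreover, $d_t\ge1$ and*

$$T_t\ge2t+2-32\ln\frac{t+9}8. \tag{12}$$

*Proof* Fix $k<t$. Put $i=k+1$, $l=t+2-i\ge2$, $s=\varphi(i)$, $s'=\varphi(i+1)$ and $\omega=1/\rho_{k+1}$. Since $\rho_{k+1}-\rho_k=(s+s')\rho_k\rho_{k+1}$, we have

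$$\frac{2\mu_k^2}{\theta_{k+1}}=\rho_k^2(s+s')^2\Big(\frac1{\tau_0-\omega}+\frac1\omega\Big).$$

By (11), the first assertion is therefore equivalent to

$$\frac{2(s+s')^2}{\tau_0-\omega}+\frac{2(s+s')^2}{\omega}+\frac{s^2}{2\tau_{k+1}^2}\le1-s^2. \tag{13}$$

The function $\varphi$ is concave, because $\varphi=Q/(Q+8)$ with $Q(x)=x(t+2-x)/(t+2)$. It vanishes at both endpoints, so $\varphi(j)/j$ and $\varphi(t+2-j)/j$ are nonincreasing in $j$. It follows that

$$\frac s2\le\frac{l-1}l\,s\le s'\le\frac{i+1}i\,s\le2s,$$

$$\tau_0-\omega=2\sum_{j=1}^i\varphi(j)+s'\ge(i+1)\max\{s,s'\},$$

$$\omega=\frac12+s'+2\sum_{j=1}^{l-2}\varphi(t+2-j)\ge\frac12+(l-1)s'.$$

The first term of (13) is thus at most $8\max\{s,s'\}/(i+1)\le8s/i$.

The second term is at most $9ss'/\omega$, because $s'/s\in[1/2,2]$. If $l\le9$, then $s'\le1/2$ and $\omega\ge ls'$, so this term is at most $9s/l$. If $l\ge10$, it is at most $9s/(l-1)\le10s/l$.

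For the third term, $\tau_{k+1}=\omega+s'\ge\frac12+(l-1)s$ gives $\tau_{k+1}^2\ge2(l-1)s\ge ls$. This term is therefore at most $s/(2l)$.

On the other hand, $1-s=s(8/i+8/l)$ and $1-s\ge8/(l+8)$, so that

$$1-s^2=(1-s)+s(1-s)\ge\frac{8s}i+\frac{8s}l+\frac{8s}{l+8}.$$

Inequality (13) follows, since $8/(l+8)\ge3/(2l)$ for $l\ge2$ and $8/(l+8)\ge5/(2l)$ for $l\ge10$.

Next, $s_t\le1/9$, $\rho_t\ge3/2$ and $\tau_t\ge1/2$. Hence (11) gives $d_t\ge\frac98(1-\frac1{27})>1$.

Finally, $s_0\le1/9$ implies $T_t\ge1/\rho_0=\tau_0-s_0\ge2\sum_{i=1}^{t+1}\varphi(i)$. We also have

$$1-\varphi(i)\le\frac8{i+8}+\frac8{t+2-i+8},\qquad \sum_{i=1}^{t+1}\frac1{i+8}\le\ln\frac{t+9}8 .$$

These inequalities yield (12). □

### 3.2 Approximate Solutions of LVI$(\Omega,M,q)$

Besides $\|e(v)\|$, we measure accuracy by the tangent residual and the gap function,

$$r(v)=\operatorname{dist}\big(0,F(v)+\mathcal N_\Omega(v)\big),\qquad \operatorname{gap}(v)=\sup_{u\in\Omega}\langle v-u,F(u)\rangle,$$

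where $r(v)=+\infty$ for $v\notin\Omega$. The restricted merit function of [5] takes the same supremum over $\mathcal D(v)=\{u\in\Omega:\|u-v\|\le1\}$. One inequality controls all four measures.

**Lemma 3.2** *Let $S>0$, and let $(p,g)$ be a residual pair with*

$$S\|g\|^2\le2\langle g,u^0-p\rangle. \tag{14}$$

*Then, for every $u\in\Omega$,*

$$\langle p-u,F(u)\rangle\le\langle p-u,F(p)\rangle\le\frac{\|u-u^0\|^2}{2S}. \tag{15}$$

*Moreover, for every $u^*\in\Omega^*$,*

$$\max\Big\{\|e(p)\|,\ r(p),\ \sup_{u\in\mathcal D(p)}\langle p-u,F(u)\rangle\Big\}\le\|g\|\le\frac{2\|u^0-u^*\|}S. \tag{16}$$

*Proof* For $u\in\Omega$, monotonicity, the definition of the normal cone and (14) give

$$\langle p-u,F(u)\rangle\le\langle p-u,F(p)\rangle\le\langle p-u,g\rangle\le\|u^0-u\|\,\|g\|-\frac S2\|g\|^2 .$$

Maximizing the right-hand side over $\|g\|$ proves (15). For $u=u^*$ the left-hand side is nonnegative, which gives the last inequality in (16).

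The chain also bounds the restricted merit function by $\|g\|$, and clearly $r(p)\le\|g\|$. Finally, $p=P_\Omega[p+g-F(p)]$, so $\|e(p)\|\le\|g\|$ by the nonexpansiveness of $P_\Omega$. □

## 4 Two Lemmas

In this section $\|M\|\le L=1$; the general case follows by dividing $M$ and $q$ by $L$. Fix an arbitrary residual pair $(p,g)$. The method commutes with translations, so we place the origin at $p$. Then $g=q+\nu$ with $\nu\in\mathcal N_\Omega(0)$, and therefore

$$z\in\Omega,\quad-(\xi+q)\in\mathcal N_\Omega(z)\quad\Longrightarrow\quad\langle z,\xi+g\rangle\le0. \tag{17}$$

Indeed, $\langle z,\xi+q\rangle\le0$ because $0\in\Omega$, and $\langle z,\nu\rangle\le0$ because $z\in\Omega$.

In these coordinates, define

$$\begin{aligned}V_k={}&\tfrac12\big(\beta_k^2\|x^k\|^2+\alpha_k^2\|y^k\|^2\big)-\alpha_k\beta_k\langle My^k,x^k\rangle\\&+d_k\|u^k\|^2+\theta_k\|w^k\|_D^2-\|h_kb^k-g\|^2,\\[4pt] \tilde V_k={}&\tfrac12\big(\beta_{k+1}^2\|x^{k+1}\|^2+\alpha_k^2\|y^k\|^2\big)+\alpha_k\beta_{k+1}\langle My^k,x^{k+1}\rangle\\&+\tilde d_k\|u^k\|^2+\theta_k\|w^k\|_D^2-\|\tilde h_k\tilde b^k-g\|^2.\end{aligned}$$

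The coupling term has opposite signs in these two expressions. We show that neither step of an iteration increases the potential. In both proofs we omit the index $k$, and a prime stands for the index $k+1$.

**Lemma 4.1** *For $0\le k<t$, the prediction step satisfies $\tilde V_k\le V_k$.*

*Proof* By (5), $\beta'x'+\beta x=(\beta+\beta')\tilde u$. Together with (10), this gives

$$\tfrac12\big(\beta'^2\|x'\|^2-\beta^2\|x\|^2\big)=\tfrac12(\beta'^2-\beta^2)\|\tilde u\|^2+2\lambda\Big\langle\tilde u,\frac\beta\alpha(\tilde u-x)\Big\rangle,$$

$$\alpha\beta'\langle My,x'\rangle+\alpha\beta\langle My,x\rangle=2\lambda\langle\tilde u,My\rangle .$$

From $\tilde h\tilde b=hb+\lambda\tilde u$ and $\tilde h=h+\lambda$, we obtain

$$\|hb-g\|^2-\|\tilde h\tilde b-g\|^2=(h^2-\tilde h^2)\|\tilde u\|^2+2\lambda\langle\tilde u,h(\tilde u-b)+g\rangle .$$

Since $d-\tilde d=\alpha\lambda^2\ge0$, the convexity of $\|\cdot\|^2$ implies

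$$(\tilde d-d)\|u\|^2\le(\tilde d-d)\|\tilde u\|^2+2\lambda\langle\tilde u,\alpha\lambda(\tilde u-u)\rangle .$$

We add these four relations. The displayed multiples of $\|\tilde u\|^2$ cancel by (3), and we are left with

$$\tilde V_k-V_k\le2\lambda\langle\tilde u,\xi+g\rangle,\qquad \xi=\frac\beta\alpha(\tilde u-x)+\alpha\lambda(\tilde u-u)+h(\tilde u-b)+My .$$

The optimality condition of (4) is $-(\xi+q)\in\mathcal N_\Omega(\tilde u)$. The assertion now follows from (17). □

The correction step must also account for the symmetric part of $M$.

**Lemma 4.2** *For $0\le k<t$, the correction step satisfies $V_{k+1}\le\tilde V_k$.*

*Proof* By (7), $\alpha'y'+\alpha y=(\alpha+\alpha')u'$ and $h'b'=\tilde h\tilde b+\mu u'$. Using (10) as before, we get

$$\tfrac12\big(\alpha'^2\|y'\|^2-\alpha^2\|y\|^2\big)=\tfrac12(\alpha'^2-\alpha^2)\|u'\|^2+2\mu\Big\langle u',\frac\alpha{\beta'}(u'-y)\Big\rangle, \tag{18}$$

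$$-\alpha'\beta'\langle My',x'\rangle-\alpha\beta'\langle My,x'\rangle=-2\mu\langle u',M^Tx'\rangle, \tag{19}$$

$$\|\tilde h\tilde b-g\|^2-\|h'b'-g\|^2=(\tilde h^2-h'^2)\|u'\|^2+2\mu\langle u',\tilde h(u'-\tilde b)+g\rangle. \tag{20}$$

Next, $w'=v+(\mu/\theta')(u'-u)$ and $\theta(w-v)=\mu(v-u)$. Since $D$ is positive semi-definite, it follows that

$$\theta'\|w'\|_D^2=\theta'\|v\|_D^2+2\mu\langle Dv,u'-u\rangle+\frac{\mu^2}{\theta'}\|u'-u\|_D^2,$$

$$\theta\|w\|_D^2\ge\theta\|v\|_D^2+2\mu\langle Dv,v-u\rangle .$$

We subtract, discard the resulting term $-\mu\|v\|_D^2$, and use $\|D\|\le2$ and Lemma 3.1. This yields

$$\theta'\|w'\|_D^2-\theta\|w\|_D^2\le2\mu\langle u',Dv\rangle+\tilde d\,\|u'-u\|^2. \tag{21}$$

The last term is absorbed by the identity

$$d'\|u'\|^2-\tilde d\,\|u\|^2=(d'-\tilde d)\|u'\|^2+2\tilde d\,\langle u',u'-u\rangle-\tilde d\,\|u'-u\|^2. \tag{22}$$

Adding (18)–(22), the displayed multiples of $\|u'\|^2$ again cancel by (3). Hence $V_{k+1}-\tilde V_k\le2\mu\langle u',\xi+g\rangle$, where

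$$\xi=\frac\alpha{\beta'}(u'-y)+\frac{\tilde d}\mu(u'-u)+\tilde h(u'-\tilde b)+Mv+M^T(v-x').$$

The optimality condition of (6) is $-(\xi+q)\in\mathcal N_\Omega(u')$, and (17) completes the proof. □

## 5 Estimates on Iteration Complexity

We first derive the upper bounds, with and without knowledge of $\|M\|$. We then show that their leading constants are optimal.

### 5.1 Upper Bounds

**Theorem 5.1** *Let $L\ge\|M\|$, let $\bar u$ be the output of Algorithm-III after the prescribed $t$ iterations, and put*

$$\bar g=Lh_t(b^t-\bar u)+M(\bar u-u^t). \tag{23}$$

*Then $(\bar u,\bar g)$ is a residual pair satisfying (14) with $S=T_t/L$, where $T_t\ge2t+2-32\ln\frac{t+9}8$. In particular, for all $u^*\in\Omega^*$ and $u\in\Omega$,*

$$\|e(\bar u)\|\le r(\bar u)\le\frac{2L\|u^0-u^*\|}{T_t},\qquad \langle\bar u-u,F(u)\rangle\le\frac{L\|u-u^0\|^2}{2T_t}. \tag{24}$$

*The first bound also holds for the restricted merit function at $\bar u$.*

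*Proof* By (8), $Lh_t(b^t-\bar u)-F(u^t)\in\mathcal N_\Omega(\bar u)$. Thus $(\bar u,\bar g)$ is a residual pair, whatever the value of $L>0$.

We may assume $L=1$. The pair in Sect. 4 was arbitrary, so we take $(p,g)=(\bar u,\bar g)$ and place the origin at $\bar u$. Lemmas 4.1 and 4.2 give $V_t\le V_0$.

Since $x^0=y^0=w^0=b^0=u^0$ and $\theta_0=\alpha_0\beta_0/2$, the terms of $V_0$ containing $M$ cancel. By (3),

$$V_0=h_0^2\|u^0\|^2-\|h_0u^0-\bar g\|^2=2h_0\langle u^0,\bar g\rangle-\|\bar g\|^2 .$$

The first line of $V_t$ is nonnegative because $\|M\|\le1$. Moreover, (23) gives $h_tb^t-\bar g=Mu^t$, and $d_t\ge1$ by Lemma 3.1. Therefore

$$V_t\ge\|u^t\|^2-\|Mu^t\|^2\ge0 .$$

Hence $V_0\ge0$, which is (14) with $S=1/h_0=T_t$. The remaining assertions follow from Lemma 3.2, whose proof also shows that $\|e(p)\|\le r(p)$ for $p\in\Omega$. □

*Remark 5.1* With $R=\operatorname{dist}(u^0,\Omega^*)$, Theorem 5.1 gives $\|e(\bar u)\|^2\le(1+o(1))L^2R^2/t^2$, to be compared with (2). No error bound or boundedness of $\Omega$ is needed. By (12), the residual bound is smaller than $4LR/N$, with $N=2t+1$, for every $t\ge75$.

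The proof of (14) does not use the existence of a solution, and (14) can be tested with one more product. These two facts allow us to dispense with $L$. We join short runs by a recursion of the dual-anchor type [8]; for a general theory of composing optimal fixed-point methods, see [18].

**Theorem 5.2** *For any prescribed $S\ge2$, a residual pair satisfying (14), and hence (15) and (16), can be computed without any information on $\|M\|$. The numbers of products and of projections are each at most*

$$\|M\|S+O(S^{2/3}\ln S),$$

*where the implied constant depends only on $\|M\|$.*

*Proof* Let $B=\lceil S^{2/3}\rceil$, $\sigma=S/B$ and $\delta=S^{-1/3}$. Start with $L=\delta$, $a^B=u^0$ and $f^B=0$. For $j=B,B-1,\dots,1$, proceed as follows.

Run Algorithm-III on $\mathrm{LVI}(\Omega,M,q-f^j)$ from $a^j$, using the least $t$ with $T_t\ge L\sigma$. Then $(p^j,g^j)=(\bar u,\bar g+f^j)$ is a residual pair of the original problem. Accept it if

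$$\sigma\|g^j-f^j\|^2\le2\langle g^j-f^j,a^j-p^j\rangle. \tag{25}$$

Otherwise replace $L$ by $(1+\delta)L$ and repeat the run. After acceptance, if $j\ge2$, set

$$f^{j-1}=f^j+\frac{g^j-f^j}j,\qquad a^{j-1}=a^j+\frac{p^j-a^j}j-\frac{(j-1)\sigma}j(g^j-f^j).$$

We claim that $(p^1,g^1)$ satisfies (14). For a residual pair $(p,g)$, define

$$E_j(p,g)=\|g-f^j\|^2+\frac2{j\sigma}\langle g-f^j,p-a^j\rangle .$$

To compare $E_{j-1}$ with $E_j$, translate $p$ and $g$ so that $a^j=f^j=0$. Then

$$E_{j-1}=\|g\|^2-\frac{\|g^j\|^2}{j^2}+\frac2{(j-1)\sigma}\Big\langle g-\frac{g^j}j,\,p-\frac{p^j}j\Big\rangle,$$

and consequently

$$E_{j-1}-E_j=\frac{2\langle g-g^j,p-p^j\rangle}{j(j-1)\sigma}-\frac1{j^2}\Big(\|g^j\|^2+\frac2\sigma\langle g^j,p^j\rangle\Big).$$

This is nonnegative by (9) and (25). Hence $E_B(p^1,g^1)\le E_1(p^1,g^1)\le0$, which is (14).

It remains to count. By Theorem 5.1, no run is rejected once $L\ge\|M\|$. Thus $L\le\bar L:=\delta+(1+\delta)\|M\|$ throughout, and there are $O(S^{1/3}\ln S)$ rejections. By (12), each run and its test cost at most $\bar L\sigma+O(\ln S)$ products and projections. Since $\sigma\le S^{1/3}$, the total is

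$$\big(B+O(S^{1/3}\ln S)\big)\big(\bar L\sigma+O(\ln S)\big)=\|M\|S+O(S^{2/3}\ln S).$$

This proves the theorem. □

### 5.2 Lower Bounds

An *$(N,J)$-method* is a deterministic procedure that knows $u^0$, $q$, $L$ and $R$. It accesses $M$ through at most $N$ products with $M$ or $M^T$, and $\Omega$ through at most $J$ projections. Its queries and its output $v\in\mathbb R^n$ may depend arbitrarily on the earlier answers; no linear-span condition is imposed. We take $u^0=0$ without loss of generality.

**Theorem 5.3** *Let $N\ge1$, $J\ge0$, $n\ge2N+J+4$ and $L,R>0$. For every $(N,J)$-method, the following hold.*

*(i) There is a monotone LVI with $\|M\|\le L$, with $\Omega$ an intersection of two half-spaces, and with a solution of norm $R$, for which*

$$r(v)\ge\frac{2LR}{N+7},\qquad\|e(v)\|\ge\frac{2LR}{N+7+L^2}.$$

*(ii) There is a monotone LVI with $\|M\|\le L$ and $\Omega=\{u:\|u\|\le R\}$ for which*

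$$\operatorname{gap}(v)\ge\frac{LR^2}{2(N+2)}.$$

*Proof* We begin with (i). Let $m=N+2$ and $\varrho=R/\sqrt{m+2}$. Index the coordinates of $\mathbb R^{m+1}$ by $0,\dots,m$, with unit vectors $\mathbf e_j$.

*Step 1: the instance.* With the convention $y_{m+1}=0$, define a tridiagonal matrix $A$ by

$$(Ay)_0=\frac{y_0}2,\qquad(Ay)_1=\frac{y_1+y_2}2-y_0,\qquad(Ay)_j=\frac{y_{j+1}-y_{j-1}}2\quad(2\le j\le m).$$

Summation gives

$$\langle y,Ay\rangle=\frac{(y_0-y_1)^2}2,\qquad\sum_{j=1}^m(Ay)_j=\frac{y_m}2-y_0. \tag{26}$$

Let $\Delta=\operatorname{diag}(\sqrt{2/3},\sqrt{2/3},1,\dots,1)$. Let $U$ have orthonormal columns $U_0,\dots,U_m\in\mathbb R^n$, to be chosen in Step 2, and put $W=U\Delta$. Define

$$M=L\,WAW^T,\qquad q=-L\varrho\,W\mathbf e_0,$$

$$\Omega=\{u:\ y=W^Tu\text{ satisfies }y_m\ge0,\ y_0+y_m\le2\varrho\}.$$

By (26), $M$ is positive semi-definite. To bound its norm, we use

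$$\sum_{j=2}^m(Ay)_j^2\le\frac{y_1^2+y_2^2}2+\sum_{j=3}^my_j^2,\qquad (Ay)_1^2\le\frac32\Big(\frac43y_0^2+y_1^2+\frac12y_2^2\Big),$$

where the second estimate is the Cauchy–Schwarz inequality. Hence

$$\|\Delta Ay\|^2\le\frac32(y_0^2+y_1^2)+\sum_{j=2}^my_j^2=\|\Delta^{-1}y\|^2,$$

so that $\|M\|\le L$.

For $c\in\mathbb R$, let $\zeta_c=U\Delta^{-1}(c,1,\dots,1)^T$. At $u^*=\varrho\zeta_1$, the constraint $y_0+y_m\le2\varrho$ is active and $F(u^*)=-\frac12L\varrho\,W(\mathbf e_0+\mathbf e_m)$. Thus $u^*$ is a solution, and $\|u^*\|^2=\varrho^2(m+2)=R^2$.

*Step 2: hiding the last columns.* We choose $U$ adaptively, as in [11,12]. Fix $U_0$, which determines $q$. When the $i$-th product is requested, choose $U_i$ orthogonal to the previous columns and to all vectors queried so far, including the current one. When the method stops, choose the remaining columns orthogonal to the previous columns, all queries and the output. The assumption on $n$ permits these choices.

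The vector in the $i$-th product is orthogonal to $U_i,\dots,U_m$. Since $A$ is tridiagonal, its image under $M$ or $M^T$ is determined by $U_0,\dots,U_i$.

Every projection query is orthogonal to $U_m$. The set $\Omega$ is contained in the half-space $H=\{u:(W^Tu)_0\le2\varrho\}$. If $z\perp U_m$, then $P_H(z)\perp U_m$, so $P_H(z)\in\Omega$. Hence

$$z\perp U_m\quad\Longrightarrow\quad P_\Omega(z)=P_H(z)\perp U_m. \tag{27}$$

Projections are therefore answered using $U_0$ alone. All answers agree with the final instance, and $v$ is orthogonal to $U_{m-1}$ and $U_m$.

*Step 3: residual pairs orthogonal to $U_m$.* Let $(p,g)$ be a residual pair with $p\perp U_m$, and put $y=W^Tp$. Then $y_m=0$ and $g=LWf$, where

$$f=Ay-\varrho\,\mathbf e_0+\eta(\mathbf e_0+\mathbf e_m)-\eta'\mathbf e_m,\qquad\eta,\eta'\ge0,\qquad\eta(2\varrho-y_0)=0 .$$

By (26),

$$f_0=\frac{y_0}2-\varrho+\eta,\qquad\sum_{j=1}^mf_j=-y_0+\eta-\eta' .$$

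Take $c=2$ if $\eta=0$. Otherwise $y_0=2\varrho$, and we take $c=-1$. In both cases,

$$\langle\zeta_c,g\rangle=L\Big(cf_0+\sum_{j=1}^mf_j\Big)=-L(2\varrho+\eta')\le-2L\varrho. \tag{28}$$

For these two values of $c$, we have $\|\zeta_c\|^2\le m+13/2$. Also, (26) gives $M^T\zeta_c=LW\big[(c/2-1)\mathbf e_0+\mathbf e_m/2\big]$, so $\|M^T\zeta_c\|^2\le7L^2/4$.

*Step 4: the two residuals.* If $v\notin\Omega$, then $r(v)=+\infty$. Otherwise (28) applies with $p=v$, and

$$r(v)\ge\frac{2LR}{\sqrt{(m+2)(m+13/2)}}\ge\frac{2LR}{N+7}.$$

Next, let $p=P_\Omega[v-F(v)]$. Since $v$ is orthogonal to $U_{m-1}$ and $U_m$, we have $v-F(v)\perp U_m$, and (27) gives $p\perp U_m$. The optimality condition of this projection shows that $\big(p,(I-M)e(v)\big)$ is a residual pair. By (28),

$$2L\varrho\le\|(I-M^T)\zeta_c\|\,\|e(v)\| .$$

Because $M$ is positive semi-definite, $\|(I-M^T)\zeta_c\|^2\le m+13/2+7L^2/4$. Therefore

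$$\|e(v)\|\ge\frac{2LR}{\sqrt{(m+2)(m+13/2+7L^2/4)}}\ge\frac{2LR}{N+7+L^2},$$

which proves (i).

For (ii), let $m=N+1$ and $\kappa=R/(2\sqrt{N+2})$. Define $(Ky)_j=(y_{j+1}-y_{j-1})/2$ for $0\le j\le m$, with $y_{-1}=y_{m+1}=0$. Then $K$ is skew-symmetric, $\|K\|\le1$ and $\sum_j(Ky)_j=(y_m-y_0)/2$. Set $M=L\,UKU^T$ and $q=-L\kappa U_0$.

Projections onto the ball do not depend on $U$. The construction of Step 2 thus ensures that $y=U^Tv$ has $y_m=0$. The point $u=2\kappa U(1,\dots,1)^T$ lies in $\Omega$, and skew-symmetry gives

$$\langle v-u,F(u)\rangle=\langle v,q\rangle-\langle u,F(v)\rangle=-L\kappa y_0+2L\kappa\Big(\frac{y_0}2+\kappa\Big)=\frac{LR^2}{2(N+2)}.$$

This proves (ii). □

Theorems 5.1 and 5.3 together determine the complexity up to an additive logarithmic term.

**Corollary 5.1** *Let $N_r(\epsilon)$ be the least positive $N$ for which there is a $J$ such that, in every dimension, some $(N,J)$-method guarantees $r(v)\le\epsilon$ on all monotone LVI with $\|M\|\le L$ and $\operatorname{dist}(u^0,\Omega^*)\le R$. Then*

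$$\frac{2LR}\epsilon-7\ \le\ N_r(\epsilon)\ \le\ \frac{2LR}\epsilon+O\Big(\ln\Big(2+\frac{LR}\epsilon\Big)\Big).$$

*For the criterion $\|e(v)\|^2\le\epsilon$ of [5], the same holds with $\epsilon$ replaced by $\sqrt\epsilon$ and $7$ replaced by $7+L^2$.*

*For the criterion $v\in\Omega$ and $\operatorname{gap}(v)\le\epsilon$, on problems whose feasible set lies within distance $R$ of $u^0$, the corresponding number satisfies*

$$\frac{LR^2}{2\epsilon}-2\ \le\ N_{\rm gap}(\epsilon)\ \le\ \frac{LR^2}{2\epsilon}+O\Big(\ln\Big(2+\frac{LR^2}\epsilon\Big)\Big).$$

*The implied constants are absolute.*

*Proof* The lower bounds are those of Theorem 5.3. By (12), for every $S>0$ there is a $t$ with $T_t\ge S$ and $2t+1\le S+O(\ln(2+S))$. The upper bounds then follow from (24). □

## 6 Conclusions

For deterministic methods that use projections and $N$ products with $M$ or $M^T$, the optimal dimension-free residual for monotone LVI is $(2+o(1))LR/N$. The optimal gap on bounded sets is $(1+o(1))LR^2/(2N)$. One method, with the same cost per iteration as Algorithm-II of [5], attains both. A variant does so asymptotically without knowing $\|M\|$.

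These guarantees concern the new methods with a prescribed budget or target, and not the iterates of the methods in [5]. The lower bounds require high dimension and do not cover randomized methods. It remains open whether the logarithmic terms in Corollary 5.1 are necessary.
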